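# Learning from *N*-Tuple Data with *M* Instances of Each Class: Sample Complexity and the Limits of Risk Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data sometimes arrive in tuples whose class composition is known although no instance is labeled. For two classes, Zhang, Li, Hua and Yang turned such tuples into an unbiased risk estimator by adding an unlabeled pool with a different prior, and left the multi-class case open. We study tuples that contain exactly $m$ instances of each of $K$ classes, with no pool and no assumption on the class-conditional distributions. Every hypothesis class of Natarajan dimension $D$ is agnostically learnable, up to the names of the labels. For fixed $m$, excess risk $\varepsilon$ is reached with $\exp(\tilde O(\varepsilon^{-1/3}))\,(1+D/K)\log(K+D)$ tuples, and the exponent $1/3$ is optimal. For learners that must return a member of the class, including every minimizer of a risk estimate over it, the optimal exponent is $1/2$. Learning from exact counts is therefore superpolynomially cheaper than estimating the risk. Both lower bounds hold even with an unlimited pool of any known prior.

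## 1 Introduction

Instance labels are expensive, but the composition of a group is often known for free. A deck contains each card once, a team photograph shows each player once, and a typical human cell carries two copies of each autosome. Such groups are a form of weak supervision in which the aggregate label never changes.

Zhang, Li, Hua and Yang [1] formalized the binary case as NTMP, where every $n$-tuple has exactly $m$ positives. They flatten the tuples into one mixture, take a second mixture from an unlabeled pool, and solve for the two class-conditionals. This yields an unbiased risk estimator when the two priors differ. They list multi-class supervision and the use of intra-tuple structure as open directions. These directions are linked, since for $K\ge3$ flattening gives only two equations for $K$ unknown distributions. We ask whether exact counts alone can teach many classes, how many tuples this takes, and whether risk estimation is still the right principle.

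We answer these questions for tuples with $m$ instances of each class. The number of classes turns out to matter very little. The main cost comes from the target accuracy, and it depends sharply on whether the learner may merge the labels of a hypothesis.

**Our contributions**

- **Learning any number of classes.** For fixed $m$ and $\varepsilon$, $O((1+D/K)\log(K+D))$ tuples suffice. When $D\ge K$, the total number of instances is within a logarithmic factor of the $\Omega(D)$ needed in supervised learning.
- **The optimal exponent.** The dependence on the accuracy is $\exp(\tilde\Theta(\varepsilon^{-1/3}))$. If the best risk is at most $\zeta$, the leading term of the exponent becomes $(\zeta/\varepsilon)^{1/3}$.
- **A limit of risk estimation.** For proper learners the dependence is $\exp(\tilde\Theta(\varepsilon^{-1/2}))$. No risk estimator or correction minimized over the class can attain the optimum.
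- **A stability theorem.** The law of the predicted label counts determines the accuracy of a classifier, with a modulus of continuity that is uniform in $K$.

Section 2 gives preliminaries and related work. Section 3 presents the model, the method and the theorems, and Section 4 concludes. The appendices contain the full proofs.

## 2 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. A tilde hides powers of $\log(1/\varepsilon)$. We assume the usual measurability conditions on hypothesis classes.

### 2.1 Supervised Learning

Let $P_1,\dots,P_K$ be arbitrary distributions on $\mathcal X$, with $K\ge2$. A classifier $g:\mathcal X\to[K]$ has the row-stochastic confusion matrix $A(g)_{ka}=P_k(g=a)$. Equal counts say nothing about the names of the classes, so we score $g$ under its best renaming:

$$\operatorname{acc}(A)=\max_{\psi\in S_K}\frac1K\sum_a A_{\psi(a),a},\qquad \mathcal R(g)=1-\operatorname{acc}(A(g)).$$

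Let $\mathcal G$ be a class of Natarajan dimension $D$, and put $\mathcal R^*=\inf_{g\in\mathcal G}\mathcal R(g)$. By Natarajan's lemma, $\mathcal G$ labels any $V$ points in at most $V^DK^{2D}$ ways [2, Lemma 29.4]. A learner is *proper* if its output lies in $\mathcal G$.

### 2.2 Related Work

**Learning from unlabeled sets.** Risk reconstruction from mixtures with known priors was developed for two classes in [3, 4] and for several classes in [5]. It requires prior vectors that span $\mathbb R^K$. Our tuples supply only one such vector.

**Learning from label proportions.** For bags of i.i.d. labeled examples, polynomial guarantees are known [6], including for many classes [7]. These methods exploit the random variation of the observed proportions, which is absent here. Ma et al. [8] use moment matching for structured bags.

**Permutation mixtures.** Our tuple law is a permutation mixture. Han and Niles-Weed [9] bound the distance between such a law and its i.i.d. counterpart. Lamy [10] identifies distributions from anonymous samples through the roots of a polynomial. The predicted counts follow a Poisson multinomial law, which can be learned in total variation [11]. Recovering its parameters can need exponentially many samples even in the binomial case [12], and we borrow the cosine configuration used there. These works do not bound classification risk uniformly in $K$.

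**Tools.** We use minimum-distance estimation [13], the standard principle of minimizing an upper confidence bound, and polynomial approximation of a population of parameters [14]. The subsampling in Appendix A.4 comes from probabilistic polynomials for OR [15]. We adapt it to real inputs by lowering the threshold at each sampling level. Appendix B.3 uses moment matching for the absolute value, as in [16].

| Symbol | Meaning |
|---|---|
| $K,\ m,\ n=Km$ | Number of classes, count per class, tuple length |
| $N,\ D$ | Number of tuples, Natarajan dimension |
| $\varepsilon\in(0,1/2]$ | Target excess risk |
| $\zeta\in[\varepsilon,1]$ | Upper bound on $\mathcal R^*$; $\zeta=1$ is no assumption |
| $\lambda,\ \ell$ | $\zeta/\varepsilon$ and $\log(2/\varepsilon)$ |

## 3 Pessimistic Risk Minimization Method

### 3.1 Data Generation

A tuple consists of $m$ draws from each $P_k$, all independent, in uniformly random order. The learner sees $N$ independent tuples and nothing else. For a classifier $g$, let $S_a$ count the instances of a tuple that receive label $a$. Independence immediately gives the following.

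**Lemma 1 (Law of the predicted counts).** The law $\mu_A$ of $S=(S_1,\dots,S_K)$ depends only on $A=A(g)$, and

$$\mathbb E\prod_a(1+z_a)^{S_a}=\prod_k\Big(1+\sum_aA_{ka}z_a\Big)^m.\tag{1}$$

*Remark.* Some restriction on the counts is necessary. Take counts $(1,1,2)$, with $P$ uniform on $\{u,v\}$ and $Q$ uniform on $\{v,z\}$. The models $(P,P,Q)$ and $(Q,Q,P)$ generate the same tuples. Under the prior $(\frac14,\frac14,\frac12)$, an optimal classifier separates $u$ from $v$ in the first model and joins them in the second. No learner is consistent for both.

### 3.2 Upper Confidence Risk

For two laws of $S$ and a set $I\subseteq[K]$, define

$$e_I(\mu,\nu)=\max_v|\mu(S_I=v)-\nu(S_I=v)|,\qquad d(\mu,\nu)=\frac1K\max_{\mathcal P}\sum_{I\in\mathcal P}e_I(\mu,\nu),$$

where $\mathcal P$ ranges over partitions of $[K]$. The function $d$ satisfies the triangle inequality. Let $\hat\mu_g$ be the empirical law of the counts predicted by $g$, and let

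$$\mathcal G^+=\{\phi\circ g:\ g\in\mathcal G,\ \phi:[K]\to[K]\}$$

be the class obtained by allowing labels to merge.

**Lemma 2 (Uniform deviation).** For a suitable constant $C_0$, with probability at least $1-1/N$,

$$\sup_{g\in\mathcal G^+}d(\hat\mu_g,\mu_{A(g)})\le\tau_N:=C_0\sqrt{\frac{m(1+D/K)\log(2Nn)}{N}}.$$

The proof is in Appendix A.1. The *upper confidence risk* is the largest risk compatible with the data:

$$\overline{\mathcal R}(g)=\max\{1-\operatorname{acc}(A):\ A\text{ row-stochastic},\ d(\hat\mu_g,\mu_A)\le\tau_N\}.$$

We set it to $1$ if no such matrix exists. Let $\hat g$ minimize $\overline{\mathcal R}$ over $\mathcal G$, and let $\hat g^+$ minimize it over $\mathcal G^+$. The minima exist because $\overline{\mathcal R}$ takes finitely many values on a given sample. Neither learner uses $\varepsilon$ or $\zeta$.

### 3.3 Theoretical Analysis

Call $A$ *column-dominant* if $A_{aa}=\max_kA_{ka}$ for every $a$.

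**Theorem 3 (Counts determine accuracy).** Let $A,A'$ be row-stochastic $K\times K$ matrices with $\operatorname{acc}(A)\ge1-\zeta$. Take $\theta=1/2$ in general, or $\theta=1/3$ if $A$ is column-dominant, and put $\rho=\min\{K,\lambda^\theta\}$. Then

$$d(\mu_A,\mu_{A'})\le(2m/\varepsilon)^{-C\rho\ell^6}\quad\Longrightarrow\quad\operatorname{acc}(A')\ge\operatorname{acc}(A)-15\varepsilon.$$

The proof is in Appendices A.2–A.4. We say that a learner *succeeds* if its expected risk is at most $\mathcal R^*+\varepsilon$ whenever $\mathcal R^*\le\zeta$.

**Theorem 4 (Sample complexity).** Suppose that

$$N\ge(2m/\varepsilon)^{C\min\{K,\lambda^\theta\}\ell^6}\,(1+D/K)\log(K+D).\tag{2}$$

If (2) holds with $\theta=1/3$, then $\hat g^+$ succeeds. If it holds with $\theta=1/2$, then the proper learner $\hat g$ succeeds.

*Proof.* Fix $g\in\mathcal G$ with $\mathcal R(g)\le\mathcal R^*+\varepsilon$. We apply Theorem 3 with $\min\{1,2\zeta\}$ in place of $\zeta$. If the constant in (2) is large enough, then $2\tau_N$ meets the hypothesis of that theorem, and $1/N\le\varepsilon$.

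On the event of Lemma 2, every matrix in the definition of $\overline{\mathcal R}(g)$ has a count law within $2\tau_N$ of $\mu_{A(g)}$. For $\theta=1/2$ this gives

$$\mathcal R(\hat g)\le\overline{\mathcal R}(\hat g)\le\overline{\mathcal R}(g)\le\mathcal R(g)+15\varepsilon.$$

For $\theta=1/3$, choose $\phi(a)\in\arg\max_kA(g)_{ka}$ and put $g^\circ=\phi\circ g\in\mathcal G^+$. Column $k$ of $A(g^\circ)$ is a sum of columns that are all maximal in row $k$. Hence $A(g^\circ)$ is column-dominant, and

$$\operatorname{acc}(A(g^\circ))=\frac1K\sum_a\max_kA(g)_{ka}\ge\operatorname{acc}(A(g)).$$

The same chain now applies to $\hat g^+$ and $g^\circ$. In both cases the expected excess risk is at most $17\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

### 3.4 Lower Bounds and the Cost of Risk Estimation

**Theorem 5 (Both exponents are necessary).**

1. Suppose that $\mathcal G$ realizes all $K^K$ labelings of some $K$ points, and that $\rho=\min\{\zeta K,\lambda^{1/3}\}\ge C$. Every successful learner needs $N\ge(2m)^{c\rho}$.
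2. Suppose that $\rho=\min\{\zeta K,\lambda^{1/2}/\log(2\lambda)\}\ge C$. There is a class with $D\le K$ for which every successful proper learner needs $N\ge(2m)^{c\rho}$.

For any fixed prior $(\pi_1,\dots,\pi_K)$, both bounds remain true if the learner is also given this prior and the exact law $\sum_k\pi_kP_k$.

The proof is in Appendix B. Together, Theorems 4 and 5 give the following.

**Corollary 6.** Fix $m$, let $\zeta=1$, and let $\varepsilon\to0$ with $K\ge\varepsilon^{-1/2}$. In the worst case over classes with $D\le K$, the numbers of tuples needed by arbitrary and by proper learners satisfy

$$e^{\Omega(\varepsilon^{-1/3})}\le N_{\rm any}\le e^{\tilde O(\varepsilon^{-1/3})}\log K,\qquad e^{\tilde\Omega(\varepsilon^{-1/2})}\le N_{\rm proper}\le e^{\tilde O(\varepsilon^{-1/2})}\log K.$$

**Takeaways.**

(i) With $K=N$, the two minimax excess risks are $(\log N)^{-3+o(1)}$ and $(\log N)^{-2+o(1)}$.

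(ii) Any estimator with $\mathbb E\sup_{\mathcal G}|\widehat{\mathcal R}-\mathcal R|\le\varepsilon/2$ yields a successful proper learner. It is therefore subject to the larger lower bound.

(iii) The gap reflects a fact about polynomials, which resolve the end of an interval more finely than its interior. Merging labels moves every entry that matters to the top of its column.

## 4 Conclusion

Tuples with equal class counts suffice for agnostic learning of any number of classes, without a pool or a prior gap. The optimal exponent in $1/\varepsilon$ is $1/3$, and attaining it requires leaving the hypothesis class. Minimizing a risk estimate over the class can attain only $1/2$.

**Limitations and future work.** (i) The bounds leave a polylogarithmic gap in the exponent, and we do not show that the product form of (2) is optimal in $D$. (ii) The results are statistical, and we give no efficient implementation or experiments. (iii) We assume independence within a tuple given the labels. (iv) Unequal counts, such as a large background class, are not treated.

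## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 2

The distance $d(\mu,\nu)$ is the maximum of $\mu f-\nu f$ over the functions

$$f(S)=\frac1K\sum_{I\in\mathcal P}\pm\mathbf 1\{S_I=v_I\},\qquad v\in\{0,\dots,n\}^K.$$

There are at most $(2K(n+1))^K$ of them. Let $Z$ be the supremum in the lemma. It is a function of $Nn$ independent instances, indexed by tuple, class and copy. Replacing one instance changes at most two counts, so it changes each $\hat\mu_gf$, and hence $Z$, by at most $2/(NK)$.

With an independent copy of the sample, $\mathbb EZ\le\mathbb E\sup_{g,f}(\hat\mu_gf-\hat\mu'_gf)$. Swap each instance with its copy independently with probability $1/2$, which preserves the joint law. Given the $2Nn$ points, each difference has mean zero and changes by at most $4/(NK)$ per swap. By McDiarmid's inequality it is sub-Gaussian with variance proxy $4m/(NK)$.

The class $\mathcal G^+$ labels these points in at most $K^K(2Nn)^DK^{2D}$ ways. Therefore

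$$\mathbb EZ\le C\sqrt{\frac{m(K+D)\log(2Nn)}{NK}}.$$

A second use of McDiarmid's inequality gives $Z\le\mathbb EZ+\sqrt{2m\log N/(NK)}$ with probability at least $1-1/N$. ∎

### A.2 From Counts to Polynomials of the Rows

Fix $A$ and $A'$, with rows $A_k$ and $A'_k$. Write $\tau=d(\mu_A,\mu_{A'})$, $e_I=e_I(\mu_A,\mu_{A'})$ and $B_a=\sum_k(A_{ka}+A'_{ka})$. For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients.

**Lemma A.1.** Let $q_1,q_2,\dots$ be polynomials of degree at most $r$. Suppose that $q_i$ depends only on a nonempty set $I_i$ of at most $r$ columns, all with $B_a\le1/\varepsilon$. Suppose also that each column lies in at most $\Lambda$ of these sets, counted with repetition. Then

$$\sum_i\Big|\sum_kq_i(A_k)-\sum_kq_i(A'_k)\Big|\le(2mr/\varepsilon)^{Cr}\,\Lambda K\sqrt\tau\,\max_i\|q_i\|.$$

*Proof.* Fix $I=I_i$ and put $H=mr/\varepsilon$. For a multi-index $J$ supported in $I$ with $1\le|J|\le r$, let $F_J=\mathbb E\prod_a\binom{S_a}{J_a}$ under $A$. Define $F'_J$ likewise under $A'$.

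Under either matrix, $Y=\sum_{a\in I}S_a$ is a sum of independent Bernoulli variables, and $\mathbb EY\le H$. Thus $\mathbb E\binom Yu\le H^u/u!$. It follows that $F_J,F'_J\le H^{|J|}$, and that $\Pr(Y=u)\le4^{-u}$ for $u\ge11H$.

The two probabilities of the event $S_I=v$ always differ by at most $\sqrt{e_I}$. They differ by at most $2^{-u}\sqrt{e_I}$ when $|v|=u\ge11H$. There are at most $(u+1)^r$ vectors with $|v|=u$, and each has $\prod_a\binom{v_a}{J_a}\le(u+1)^r$. Summing over $u$ gives

$$|F_J-F'_J|\le(2H)^{Cr}\sqrt{e_I}.$$

Now take the coefficient of $z^J$ in the logarithm of (1):

$$m(-1)^{|J|-1}\frac{(|J|-1)!}{J!}\sum_kA_k^J=\sum_{j=1}^{|J|}\frac{(-1)^{j-1}}j\sum_{\substack{J_1+\dots+J_j=J\\J_1,\dots,J_j\ne0}}F_{J_1}\cdots F_{J_j}.$$

The factor on the left has modulus at least $1/r$, and the right side has at most $r^{r+1}$ terms. Hence $|\sum_kA_k^J-\sum_k(A'_k)^J|\le(2H)^{Cr}\sqrt{e_I}$. Constant terms of $q_i$ cancel because both matrices have $K$ rows.

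Finally, greedy coloring splits the sets $I_i$ into at most $r\Lambda$ families of disjoint sets. So $\sum_ie_{I_i}\le r\Lambda K\tau$. There are at most $\Lambda K$ sets, and Cauchy–Schwarz gives $\sum_i\sqrt{e_{I_i}}\le\Lambda K\sqrt{r\tau}$. ∎

### A.3 Polynomial Thresholds

Let $X\subset[0,1]$ be finite, $0<\delta\le\min\{t,1\}/4$ and $0<\eta\le1/2$. A polynomial $p$ is a *$(t,\delta,\eta)$-threshold on $X$* if there is a function $\beta:X\to[0,1]$ such that, on $X$,

$$\beta(x)=1\ \ (x\ge t),\qquad\beta(x)=0\ \ (x\le t-\delta),\qquad|p(x)-\beta(x)|\le\eta x.$$

We call $\beta$ its *ideal function*. We say that $p$ has *cost* $k$ if $\deg p\le k$ and $\|p\|\le(2/\delta)^k$. Costs add under multiplication.

**Lemma A.2.**

(a) If at most $j\ge1$ points of $X$ exceed $t/2$, there is a threshold of cost $O(j\log(2j/\delta)+\log(1/\eta))$. It equals $1$ exactly on $X\cap[t,\infty)$.

(b) If $X\subset[0,T]$ with $T\ge t$, there is a threshold of cost $O(\gamma^{-1}\log\frac1{\gamma\delta\eta})$, where $\gamma=\delta/\sqrt{T(T-t+\delta)}$.

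*Proof.* (a) The interval $[t-\delta,t]$ contains an open interval of length $2h=\delta/(j+1)$ that misses $X$. Let $t_0\ge3t/4$ be its midpoint, and let $\beta$ be the indicator of $X_+=X\cap(t_0,\infty)$. Put

$$F(z)=z^k\prod_{y\in X\cap(t/2,\,t_0)}(z-y).$$

Let $G$ be the polynomial that interpolates $1/F$ on $X_+$, with $G=0$ if $X_+$ is empty. Then $p=FG$ equals $\beta$ at every point of $X$ above $t/2$.

On $\operatorname{Re}z\ge t_0$ we have $|1/F|\le t_0^{-k}h^{-j}$. By Cauchy's estimate, the divided differences of $1/F$ of order $i$ on $X_+$ have modulus at most $t_0^{-k}h^{-j-i}$. Newton's formula then gives $p(x)=(x/t_0)^kp_0(x)$ with $\|p_0\|\le(2/h)^{2j}$. For $x\in X$ with $x\le t/2$,

$$|p(x)|\le(x/t_0)(2/3)^{k-1}(2/h)^{2j}.$$

This is at most $\eta x$ for some $k$ of the stated order.

(b) Substitute $x=T(1+\cos\varphi)/2$. Since $|dx/d\varphi|=\sqrt{x(T-x)}$, the points $t$ and $t-\delta$ have angles $\varphi_1<\varphi_2$ in $[0,\pi]$ that differ by at least $\gamma$. Put $M=\lceil4\pi/\gamma\rceil$ and consider the kernel

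$$\Big(\frac{\sin(M\varphi/2)}{M\sin(\varphi/2)}\Big)^{2k}.$$

It is a nonnegative trigonometric polynomial of degree less than $Mk$ with value $1$ at $0$, so its mean is at least $1/(2Mk)$. It is at most $4^{-k}$ for $\gamma/2\le|\varphi|\le\pi$.

Normalize the kernel and convolve it with the indicator of $|\varphi|\le(\varphi_1+\varphi_2)/2$. The result is a polynomial $\tilde p(x)$ of degree less than $Mk$, with values in $[0,1]$ on $[0,T]$. It is within $\eta'=2Mk4^{-k}$ of $1$ on $[t,T]$, and within $\eta'$ of $0$ on $[0,t-\delta]$.

Take $p=\tilde p-\tilde p(0)$, with $\beta=\tilde p$ on $(t-\delta,t)$. On $[0,t-\delta]$, Markov's inequality for polynomials gives $|p(x)|\le(Mk)^2\eta'x/\delta$. Elsewhere $|p-\beta|\le2\eta'\le\eta'x/\delta$. Thus $k=O(\log\frac1{\gamma\delta\eta})$ suffices. Expanding $\tilde p$ in the Chebyshev polynomials of $[0,T]$ gives $\|p\|\le(C/\delta)^{Mk}$. ∎

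### A.4 Proof of Theorem 3

Permute the rows of $A$ so that the identity attains $\operatorname{acc}(A)$. This is already so if $A$ is column-dominant. Define

$$t_a=A_{aa},\qquad o_a=\sum_{k\ne a}A_{ka},\qquad u_a=\varepsilon(1+o_a/\zeta).$$

Then $\sum_ao_a\le\zeta K$, so $\sum_au_a\le2\varepsilon K$. Also $o_a\le\lambda u_a$. We will match almost every relevant column $a$ to its own row $k$ of $A'$ with $A'_{ka}\ge t_a-u_a$.

Set

$$s=\lceil1/\varepsilon\rceil,\quad L=\lceil\log_22s\rceil,\quad w=\lceil\log_2(6s^3(L+1))\rceil,\quad\omega=w(L+1),$$

$$\Lambda=s^2(s+1)^\omega,\qquad\eta=\frac{\varepsilon^2}{4\omega\Lambda},\qquad\delta_a=\frac{u_a}{L+1}.$$

Thus $L,w=O(\ell)$, $\omega=O(\ell^2)$ and $\log(1/\eta)=O(\ell^3)$.

**Step 1: Discarding columns.** We discard three groups of columns in turn.

- The columns with $t_a<4u_a$. Their diagonal entries sum to at most $8\varepsilon K$.
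- The columns with $B_a>1/\varepsilon$. There are at most $2\varepsilon K$ of them.
- The columns whose sums in $A$ and $A'$ differ by more than $\varepsilon$. By Lemma A.1 with the polynomials $x_a$, there are at most $\varepsilon K$ of them.

Each remaining column has $B_a\le2(t_a+o_a)+\varepsilon\le3t_a+2\lambda u_a$.

**Step 2: Thresholds for one column.** Fix a remaining column. Write $u=u_a$ and $\delta=\delta_a$, and let $X_a$ be the set of its entries in both matrices. Let $t\ge t_a-u+\delta$. Then $t\ge3u+\delta\ge4\delta$ and $B_a\le4t+2\lambda u$.

We claim that a $(t,\delta,\eta)$-threshold on $X_a$ exists with cost

$$O(\min\{K,\lambda^{1/2}\}\ell^4)\ \text{ always},\qquad O(\min\{K,\lambda^{1/3}\}\ell^4)\ \text{ if }\max X_a\le t+2u.\tag{3}$$

When the minimum is $K$, use Lemma A.2(a) with $j=2K$. Otherwise, note that for any $T\ge t$, at most $8+4\lambda u/T$ points of $X_a$ exceed $T/2$.

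For the second bound, use part (a) if $t\ge\lambda^{2/3}u$. If $t<\lambda^{2/3}u$, use part (b) with $T=t+2u$. Then $\gamma^{-1}\le\sqrt{6tu}/\delta=O(\lambda^{1/3}\ell)$.

For the first bound, use part (a) if $t\ge\lambda^{1/2}u$. Otherwise put $T=\lambda^{1/2}u$. Let $p_1$ be the $(T,\delta,\eta/3)$-threshold on $X_a$ from (a). Let $p_2$ be the $(t,\delta,\eta/3)$-threshold on $X_a\cap[0,T]$ from (b), for which $\gamma^{-1}\le T/\delta$. Since $p_1=1$ at all points of $X_a$ above $T$, the polynomial $1-(1-p_1)(1-p_2)$ is the required threshold. This proves (3).

When $\theta=1/3$, we also discard the columns with $t'_a:=\max_kA'_{ka}>t_a+u_a$. For such a column, the second bound in (3) applies at $t=t'_a$. The sums of this threshold over the column in $A'$ and in $A$ differ by at least $1-\eta B_a\ge1/2$. By Lemma A.1, there are at most $\varepsilon K$ such columns.

For either value of $\theta$, every retained column now has thresholds $p_{a,i}$ of cost $O(\rho\ell^4)$ at the levels $t_a-i\delta_a$, for $0\le i\le L$. Let $\beta_{a,i}$ be their ideal functions. The discarded diagonal entries sum to at most $12\varepsilon K$.

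**Step 3: A low-degree test for a large entry.** Fix a set $U$ of retained columns. For each of the $2K$ rows $x$ of $A$ and $A'$, put

$$W_i(x)=\{a\in U:\ x_a\ge t_a-i\delta_a\},\qquad W(x)=W_{L+1}(x).$$

For $a\in U$, we have $\beta_{a,i}(x_a)=1$ if $a\in W_i(x)$, and $\beta_{a,i}(x_a)=0$ if $a\notin W_{i+1}(x)$. Entries indexed by $W(x)$ are at least $3\varepsilon$. So $|W(x)|\le s$, and each column belongs to $W(x)$ for at most $s^2$ rows.

We claim that there are sets $U=U_0\supseteq U_1\supseteq\dots\supseteq U_L$ such that every row satisfies:

1. $|W_{L+1}(x)\cap U_L|\le w$;
2. for $i<L$, if $W_{i+1}(x)\cap U_{i+1}=\emptyset$, then $|W_{i+1}(x)\cap U_i|\le w$.

To see this, form $U_{i+1}$ by keeping each element of $U_i$ independently with probability $1/2$. Condition 1 fails with probability at most $(s2^{-L})^w\le2^{-w}$. Given $U_i$, condition 2 fails at level $i$ with probability at most $2^{-w}$. The failure event of a row depends only on the choices for columns in $W(x)$, so it is mutually independent of all but $s^3$ other such events.

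The Lovász local lemma [17] states that events of probability at most $p$, each mutually independent of all but $k$ others, can all be avoided if $ep(k+1)\le1$. Here $e(L+1)2^{-w}(s^3+1)\le1$, which proves the claim.

Define the truncated products

$$Q_i(x)=\sum_{I\subseteq U_i,\ |I|\le w}(-1)^{|I|}\prod_{a\in I}\beta_{a,i}(x_a).$$

Then on every row

$$\prod_{i=0}^LQ_i(x)=\prod_{i=0}^L\prod_{a\in U_i}\big(1-\beta_{a,i}(x_a)\big).\tag{4}$$

Indeed, $Q_i(x)$ equals its untruncated product whenever $|W_{i+1}(x)\cap U_i|\le w$. If $W_i(x)\cap U_i$ is empty for all $1\le i\le L$, conditions 1 and 2 give this at every level. Otherwise, take the largest $i\le L$ for which that set is nonempty. Then $Q_i(x)$ equals its untruncated product, which is zero, so both sides of (4) vanish.

Let $\Phi=1-\prod_iQ_i$. By (4), $0\le\Phi\le1$ on every row. Moreover, $\Phi(x)=1$ if $W_0(x)\ne\emptyset$, and $\Phi(x)=0$ if $W(x)=\emptyset$.

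**Step 4: Hall's condition.** Join a retained column $a$ to row $k$ of $A'$ if $A'_{ka}\ge t_a-u_a$. Let $\Gamma(U)$ be the set of neighbors of $U$. Since $a\in W_0(A_a)$ for each $a\in U$,

$$|U|-|\Gamma(U)|\le\sum_k\Phi(A_k)-\sum_k\Phi(A'_k).\tag{5}$$

Expand $\Phi$ as a signed sum of nonempty products, each with at most $\omega$ factors $\beta_{a,i}$. A product vanishes on all rows unless its columns lie in a single set $W(x)$, so we delete all other products. Each row accounts for at most $(s+1)^\omega$ products. Hence each column occurs in at most $\Lambda$ of the remaining products, and at most $\Lambda K$ remain.

Replace each $\beta_{a,i}$ by $p_{a,i}$. Summed over all rows, the error in one product is at most $\omega\eta(1+\eta)^\omega/\varepsilon\le2\omega\eta/\varepsilon$. The total error is therefore at most $\varepsilon K/2$.

The new products are polynomials of degree at most $r=O(\rho\ell^6)$ and norm at most $(2/\varepsilon)^{Cr}$. By Lemma A.1 and the hypothesis on $\tau$, they contribute at most $\varepsilon K/2$ to (5). Thus $|\Gamma(U)|\ge|U|-\varepsilon K$ for every $U$.

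By the deficiency form of Hall's theorem, some matching covers all but $\varepsilon K$ retained columns. Extending it to a permutation gives

$$K\operatorname{acc}(A')\ge\sum_at_a-12\varepsilon K-\varepsilon K-\sum_au_a\ge K\operatorname{acc}(A)-15\varepsilon K.\qquad∎$$

## Appendix B. Proof of the Lower Bounds

### B.1 Indistinguishable Families

Let $\kappa=2^{-14}$, and fix distributions $Q_+$ and $Q_-$. A vector $x\in[-1,1]^b$ defines a *family* of $b$ classes with laws

$$\tfrac12(1+\kappa x_k)Q_++\tfrac12(1-\kappa x_k)Q_-.$$

**Lemma B.1.** Let $r\ge6$ and $r\le b\le12r$. Suppose that $x$ and $x'$ have equal power sums of all orders below $r$. Replacing $x$ by $x'$, with all other classes fixed, changes the law of a tuple by at most $(2m)^{-r/4}$ in total variation.

*Proof.* The tuple can be generated from the number of the family's draws that come from $Q_+$, by a rule that does not depend on $x$. Up to a common phase, this number has characteristic function $f^m$, where

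$$f=\prod_k(\cos\varphi+i\kappa x_k\sin\varphi)$$

and $2\varphi$ is the frequency. Define $f'$ from $x'$ in the same way, and put $y=|\sin\varphi|$.

By Newton's identities, the elementary symmetric polynomials of $x$ and $x'$ agree below degree $r$. Hence $|f-f'|\le2\cdot2^b(\kappa y)^r\le2(y/4)^r$. Also $|f|,|f'|\le e^{-3ry^2/8}$. Since $ye^{-3(m-1)y^2/8}\le m^{-1/2}$ on $[0,1]$,

$$|f^m-(f')^m|\le2m(16m)^{-r/2}.$$

Parseval's identity and Cauchy–Schwarz bound the total variation by $m\sqrt{bm+1}\,(16m)^{-r/2}\le(2m)^{-r/4}$. ∎

Both constructions use blocks of $O(r)$ classes on disjoint sets of points. We take as many blocks as fit among $\zeta K$ classes, which gives at least $c\zeta K/r$ blocks. Every other class sits on a point of its own, so $\mathcal R^*\le\zeta$.

Each block has an independent uniform bit $\sigma$, and changing it alters at most two families. If $N\le\frac14(2m)^{r/4}$, Lemma B.1 shows that the sample law changes by at most $1/2$ in total variation. Any guess of a given bit is then wrong with probability at least $1/4$.

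We use the vectors

$$x^{\sigma,q}=\big(\cos((2k+\sigma)\pi/q)\big)_{k=1}^q,\qquad\sigma\in\{0,1\}.$$

Summing over roots of unity shows that their power sums of orders below $q$ do not depend on $\sigma$.

### B.2 Arbitrary Learners

A block has three points $u,v,z$. It contains the family $x^{\sigma,r}$, with $Q_+$ uniform on $\{u,v\}$ and $Q_-$ concentrated at $z$. It also contains one *rival* class. The rival has mass $(1+\kappa\bar x)/4$ at $v$ and the rest at $z$, where $\bar x=(1+\cos(\pi/r))/2$. The whole construction uses at most $K$ points.

Since $\mathcal G$ realizes every labeling of these points, each classifier $g$ satisfies

$$K(\mathcal R(g)-\mathcal R^*)=\min_{\psi\in S_K}\sum_y\Big(\max_kP_k(y)-P_{\psi(g(y))}(y)\Big).$$

Every summand is nonnegative. Put $\gamma=\kappa(1-\cos(\pi/r))/8\ge c/r^2$.

- If $\sigma=0$, the class with $x_k=1$ beats every other class by at least $\gamma$ at both $u$ and $v$. So $g(u)\ne g(v)$ costs at least $\gamma$.
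- If $\sigma=1$, the rival beats every other class by at least $\gamma$ at $v$, and it has no mass at $u$. So $g(u)=g(v)$ costs at least $\gamma$.

Thus the output determines a guess of each bit, and each wrong guess costs at least $\gamma$. The expected excess risk is at least $c\zeta/r^3$. This exceeds $\varepsilon$ for $r=\lfloor c'\rho\rfloor$ with a small absolute constant $c'$, which proves part 1.

### B.3 Proper Learners

For a vector of even length, let $V(x)$ be the sum of its larger half minus the sum of its smaller half. This function is $1$-Lipschitz in the $\ell_1$ norm. It equals $\sum_k|x_k|$ when the entries are symmetric about zero.

**Lemma B.2.** For all large $r$, there are an even $b\in[r,4r]$ and vectors $x,x'\in[-1,1]^b$ with equal power sums up to order $r$ and $V(x')-V(x)\ge c/\log^2r$.

*Proof.* Put $q=4\lceil\log_2r\rceil$. Let $Y_\sigma$ consist of $\lfloor r/q\rfloor$ copies of $x^{\sigma,q}/(2r)$. Since $4$ divides $q$,

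$$\sum_k|x_k^{1,q}|-\sum_k|x^{0,q}_k|=\frac2{\sin(\pi/q)}-2\cot(\pi/q)\ge\frac\pi q.$$

So the sum of absolute values over $Y_1$ exceeds that over $Y_0$ by at least $c/q^2$.

For $j\le r$, the Chebyshev polynomial $T_j$ has modulus at most $e$ on the disc $|z|\le1/r$. On $|z|\le1/(2r)$, its terms of degree at least $q$ therefore contribute at most $2e\,2^{-q}$. The lower terms have equal sums over $Y_0$ and $Y_1$. Hence

$$\Delta_j:=\sum_{y\in Y_1}T_j(y)-\sum_{y\in Y_0}T_j(y)=O(r^{-3}).$$

We cancel these differences exactly by adding more points. Let $h$ be the Taylor polynomial of degree $r$ of $\exp(-\sum_{j\le r}\Delta_jz^j/j)$, so that $\|h-1\|=O(r^{-2})$. Put $H(z)=h(z)+z^{2r+2}h(1/z)$. On the unit circle,

$$H(e^{i\varphi})=2e^{i(r+1)\varphi}\,|h(e^{i\varphi})|\cos\big((r+1)\varphi-\arg h(e^{i\varphi})\big).$$

By the intermediate value theorem, $H$ has a zero on the circle within $O(r^{-3})$ of each root of $z^{2r+2}=-1$. These are all of its zeros.

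Let $Z_0$ list the real parts of the zeros of $H$, and let $Z_1$ list those of the roots of $z^{2r+2}=-1$. Comparing coefficients in $\log H$ gives $\sum_{Z_0}T_j=\Delta_j$ for $1\le j\le r$, while $\sum_{Z_1}T_j=0$. Thus $x=(Y_0,Z_0)$ and $x'=(Y_1,Z_1)$ have equal power sums up to order $r$.

The lists $Y_0$, $Y_1$ and $Z_1$ are symmetric, and $Z_0$ is within $O(r^{-2})$ of $Z_1$ in $\ell_1$. Therefore $V(x')-V(x)\ge c/q^2-O(r^{-2})$. ∎

A block now has two halves. Each half has its own $b$ points, $b$ labels and family of $b$ classes. Its laws $Q_+$ and $Q_-$ are uniform on complementary sets of $b/2$ points. The halves carry $(x,x')$ or $(x',x)$ according to the bit.

A member of $\mathcal G$ selects one half of each block. It gives the points of that half distinct labels and is constant on the other half. Points outside the blocks receive their own labels. Hence $D\le\log_2|\mathcal G|\le K$.

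The confusion matrix is block diagonal. A constant half contributes $1$ to $K\operatorname{acc}$, and a selected half carrying $x$ contributes $1+\kappa V(x)/b$. Selecting the wrong half therefore costs at least $c/(r\log^2r)$. The expected excess risk of a proper learner is at least $c\zeta/(r^2\log^2r)$. Taking $r=\lfloor c'\rho\rfloor$ proves part 2.

### B.4 Adding a Pool

Fix a prior $(\pi_k)$. Replace each family, whose parameter vector is $x$ or $x'$, by one with two groups of $b$ classes and the same $Q_\pm$. Index each group by $[b]$, and let $\xi_i=\sum_k\pi_k(x_k-x'_k)$, using the priors of group $i$. Order the groups so that $|\xi_1|\le|\xi_2|$. Give them the parameters

$$\frac x4\qquad\text{and}\qquad-\frac12-\frac{\xi_1}{\xi_2}\cdot\frac x4,$$

with $0/0=0$, and likewise for $x'$.

The law $\sum_k\pi_kP_k$ is now independent of the bits. The power sums still agree, and every parameter of the second group is at most every parameter of the first.

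In B.2, replace $\bar x$ by $\bar x/4$. The argument then applies with margin $\gamma/4$.

In B.3, add $b$ classes with parameter $1/2$ to each half, and use $3b$ points and labels. The added classes form the top third of the parameters. The second group forms the bottom third, and its sum does not depend on the bit. So the gap in $V$ is divided by four.

All families still have at most $12r$ classes, so Lemma B.1 applies and only the constants change. ∎
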